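# Relative Completeness of Incorrectness Separation Logic with Arrays, One Execution at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Nakazawa extended Incorrectness Separation Logic (ISL) with arrays and pointer arithmetic, and argued its relative completeness through a calculus of weakest postconditions. We give a short proof that needs no such calculus. One symbolic heap, the *diagram*, describes a state up to irrelevant variables. Each execution yields a derivation between two diagrams, and one application of the countable disjunction rule collects these derivations. The theorem covers all programs, all assertions and both exit conditions. We read the system with three conventions: validity and consequence range over exact states, the choice rule needs only one premise, and local variables may be renamed. Without any one of them, the theorem is false or vacuous. Our derivations lie in a subsystem that we prove sound.

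**Keywords:** Program Verification · Separation Logic · Incorrectness Logic · Array · Completeness.

## 1 Introduction

### 1.1 Background

Hoare Logic [6] bounds the behaviour of a program from above, and so proves the absence of bugs. Reverse Hoare Logic [4] and Incorrectness Logic [12] bound it from below, and so prove their presence. The triple $[P]\ \mathbb C\ [\epsilon:Q]$ says that every state in $Q$ results from running $\mathbb C$ in some state in $P$. The exit condition $\epsilon$ is $ok$ for a normal run and $er$ for a failing one.

ISL [13] combines these triples with the heap assertions of Separation Logic [14]. Lee and Nakazawa [10] added variable-length arrays, memory blocks and pointer arithmetic. Their main theorem is relative completeness in the sense of Cook [3]: given an oracle for entailment, every valid triple is derivable.

Their argument splits a precondition according to all orderings of its terms and computes a postcondition formula for each case. It then sets out to show that this formula defines exactly the reachable states. That requires an analysis, in both directions, of how each command can overlap the arrays in the precondition.

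### 1.2 Our Contribution: Completeness from Single Executions

A valid triple is witnessed by individual executions, and in an individual execution every address is known. Consider

$$x:=\mathtt{alloc}(2);\ \mathtt{free}(x+1).$$

One execution from the empty heap allocates the block $[5,7)$ and then fails. Its final state is described by

$$x\approx5\ *\ 5\mapsto0\ *\ 6\mapsto3\ *\ b(5)\approx5\ *\ e(5)\approx7.$$

This formula leaves no ordering undecided and has no array to split. There are only countably many such formulas, and ISL has a countable disjunction rule. Our contributions build on these observations.

- **Describing states by diagrams (Section 3).** A diagram determines the heap, the blocks and finitely many variables. It reduces the side conditions of the heap rules to facts about one state.
- **Proving relative completeness (Section 4).** We prove the theorem of [10], under the three conventions of Section 2.4, by one induction on programs. We use eight of the nineteen heap rules and no lemma from earlier work.
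- **Isolating a sound subsystem (Section 4).** The rule LoadArr of [10] has invalid instances (Appendix B). We therefore also show that every triple in our derivations is valid. The completeness proof does not depend on this fact.

## 2 Incorrectness Separation Logic

This section recalls what we need from [10].

### 2.1 Assertions

**Definition 1 (Assertions).** With $n\in\mathbb N$ and $I$ countable, possibly finite or empty,

$$
\begin{aligned}
t&::=n\mid x\mid \mathtt{null}\mid t+t\mid b(t)\mid e(t),\\
\psi&::=\psi*\psi\mid\mathsf{emp}\mid t\mapsto t\mid\mathsf{arr}(t,t)\mid\overline{\mathsf{arr}}(t,t)\mid t\approx t\mid t\not\approx t\mid t\le t\mid t<t,\\
P&::=\textstyle\bigvee_{i\in I}\exists\vec x_i.\,\psi_i .
\end{aligned}
$$

The symbols $b$ and $e$ are not nested. A formula $\psi$ is a *symbolic heap*, taken up to the order of its atoms. Comparisons are *pure* atoms, and the other atoms are *spatial*. A pure formula $\pi$ has only pure atoms. A chain such as $t<u\le v$ abbreviates $t<u*u\le v$. We write $\mathrm{fv}$ for the set of free variables.

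**Definition 2 (States).** Values are natural numbers and locations are positive integers. A *state* $\sigma=(s,h,B)$ consists of:

- a store $s$, mapping the countably infinite set of variables to values;
- a finite partial map $h$ from locations to $\mathbb N\cup\{\bot\}$;
- a finite set $B$ of *blocks*, which are disjoint nonempty intervals $[p,q)$ of locations.

Let $\mathrm{dom}_+(h)$ be the set of cells holding a value, and $\mathrm{dom}_-(h)$ the set of *deallocated* cells, which hold $\bot$. We require that $\bigcup B$ contains $\mathrm{dom}_+(h)$ and is disjoint from $\mathrm{dom}_-(h)$. The state is *exact* if $\bigcup B=\mathrm{dom}_+(h)$. We write $\sigma[x\mapsto v]$ for an update of the store.

If $a\in[p,q)\in B$, put $b_B(a)=p$ and $e_B(a)=q$. If $a$ lies in no block, both are $0$. Terms are evaluated in $(s,B)$, with $b$, $e$ and $\mathtt{null}$ read as $b_B$, $e_B$ and $0$. Satisfaction is defined as follows.

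- $\mathsf{emp}$ holds if $h$ is empty. A pure atom holds if $h$ is empty and the comparison is true.
- $t\mapsto u$ holds if $h$ is the single cell $t$ with content $u$.
- $\mathsf{arr}(t,u)$ holds if $t<u$ and $\mathrm{dom}(h)=\mathrm{dom}_+(h)=[t,u)$. The same clause with $\mathrm{dom}_-$ defines $\overline{\mathsf{arr}}(t,u)$.
- $\psi_1*\psi_2$ holds if $h$ splits into disjoint parts satisfying $\psi_1$ and $\psi_2$, with the same $s$ and $B$.
- Disjunction and quantification have their usual meaning.

We write $P\models Q$ if every exact state satisfying $P$ satisfies $Q$.

### 2.2 Program Language

**Definition 3 (Programs).**

$$
\begin{aligned}
\mathbb A::={}&\mathtt{skip}\mid\mathtt{error}()\mid\mathtt{assume}(\pi)\mid x:=t\mid x:=\mathtt{*}\\
&\mid x:=\mathtt{alloc}(t)\mid\mathtt{free}(t)\mid x:=[t]\mid[t]:=t',\\
\mathbb C::={}&\mathbb A\mid\mathbb C;\mathbb C\mid\mathbb C+\mathbb C\mid\mathbb C^\star\mid\mathtt{local}\ x\ \mathtt{in}\ \mathbb C .
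\end{aligned}
$$

Here $t$ and $t'$ contain neither $b$ nor $e$. The last four atomic commands are the *heap commands*.

**Definition 4 (Semantics).** Each $[\![\mathbb C]\!]_\epsilon$ is a relation on exact states, whose elements we call *executions*. Let $\sigma=(s,h,B)$, and let $a$ be the value of $t$ in $\sigma$. The $ok$-executions of atomic commands from $\sigma$ are:

| Command | Condition | Result |
|---|---|---|
| $\mathtt{skip}$ | none | $\sigma$ |
| $\mathtt{assume}(\pi)$ | $\pi$ is true in $(s,B)$ | $\sigma$ |
| $x:=t$ | none | $\sigma[x\mapsto a]$ |
| $x:=\mathtt{*}$ | $v\in\mathbb N$ | $\sigma[x\mapsto v]$ |
| $x:=\mathtt{alloc}(t)$ | $l,a>0$, and $J=[l,l+a)$ is disjoint from $\bigcup B$ | $(s[x\mapsto l],\ h$ with arbitrary values written on $J,\ B\cup\{J\})$ |
| $\mathtt{free}(t)$ | $a=b_B(a)>0$; put $J=[a,e_B(a))$ | $(s,\ h$ with $\bot$ written on $J,\ B\setminus\{J\})$ |
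| $x:=[t]$ | $b_B(a)>0$ | $\sigma[x\mapsto h(a)]$ |
| $[t]:=t'$ | $b_B(a)>0$ | $(s,\ h$ with the value of $t'$ written at $a,\ B)$ |

The pair $(\sigma,\sigma)$ is an $er$-execution of $\mathtt{error}()$, and of each of the last three commands when its condition fails. Atomic commands have no other executions. For compound commands:

- An $\epsilon$-execution of $\mathbb C_1;\mathbb C_2$ is an $ok$-execution of $\mathbb C_1$ followed by an $\epsilon$-execution of $\mathbb C_2$. For $\epsilon=er$, it may also be an $er$-execution of $\mathbb C_1$.
- $[\![\mathbb C_1+\mathbb C_2]\!]_\epsilon=[\![\mathbb C_1]\!]_\epsilon\cup[\![\mathbb C_2]\!]_\epsilon$.
- $[\![\mathbb C^\star]\!]_\epsilon=\bigcup_m[\![\mathbb C^m]\!]_\epsilon$, where $\mathbb C^0=\mathtt{skip}$ and $\mathbb C^{m+1}=\mathbb C;\mathbb C^m$.
- $(\sigma,\sigma')\in[\![\mathtt{local}\ x\ \mathtt{in}\ \mathbb C]\!]_\epsilon$ iff $\sigma$ and $\sigma'$ agree on $x$ and $(\sigma[x\mapsto v],\sigma'[x\mapsto v'])\in[\![\mathbb C]\!]_\epsilon$ for some $v,v'$.

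**Definition 5 (Validity).** We write $\models[P]\ \mathbb C\ [\epsilon:Q]$ if for every exact $\sigma'\models Q$ there is $\sigma\models P$ with $(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon$.

### 2.3 Canonical Forms

The side conditions of the heap rules concern only stores and blocks. We write $\psi\Vdash\pi$ if $\pi$ is true in every pair $(s,B)$ in which the pure atoms of $\psi$ are true. This is written $\psi_{\rm pure}\models\pi$ in [10].

The set $\mathsf{termS}(\psi)$ consists of the subterms occurring in $\psi$ and the subterms of $t+1$ for each atom $t\mapsto u$. For allocation, deallocation, load and store, $\mathsf{termC}(\mathbb A)$ consists of the subterms of $\{x,t\}$, $\{b(t),e(t)\}$, $\{x,b(t)\}$ and $\{t+1,b(t),t'\}$, respectively. Both sets omit $\mathtt{null}$.

**Definition 6 (Canonical forms).** A symbolic heap $\psi$ is *canonical* for a heap command $\mathbb A$ if

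$$\psi\Vdash\mathtt{null}\ R_1\ r_1\ R_2\cdots R_n\ r_n$$

for some listing $r_1,\dots,r_n$ of $\mathsf{termS}(\psi)\cup\mathsf{termC}(\mathbb A)$ and some $R_i\in\{<,\approx\}$.

### 2.4 Proof Rules

We write $\vdash$ for derivability in the system of [10], read with the following conventions.

- **(C1)** Validity and the entailments in Cons range over exact states, as defined above. The argument in [10] also relies on this, since its expressiveness statement concerns only exact states.
- **(C2)** Either premise of Choice suffices, as in [12,13]. In [10], the two premises are printed side by side.
- **(C3)** Programs are identified up to renaming of local variables. Such renaming preserves the semantics.

Appendix B shows that each convention is needed. We also settle three points of notation in [10]:

- Its grammar gives $\mathtt{local}$ an initializer, but its semantics and rule do not. We follow the latter.
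- Comparisons with an out-of-range index are omitted from the allocation rules.
- The canonicity premises of FreeEr and StoreEr mention a stray variable $x$. We use the terms of the command itself.

We list only the rules we use. Throughout, $x'$ and $y$ are fresh and $\theta$ is the substitution $[x:=x']$.

**General rules.**

| Rule | Premises | Conclusion |
|---|---|---|
| Skip | | $[P]\ \mathtt{skip}\ [ok:P]$ |
| Error | | $[P]\ \mathtt{error}()\ [er:P]$ |
| Assume | | $[\psi]\ \mathtt{assume}(\pi)\ [ok:\pi*\psi]$ |
| Assign | | $[\psi]\ x:=t\ [ok:\exists x'.\,\psi\theta*x\approx t\theta]$ |
| Havoc | | $[\psi]\ x:=\mathtt{*}\ [ok:\exists x'.\,\psi\theta]$ |
| Seq1 | $[P]\ \mathbb C_1\ [er:Q]$ | $[P]\ \mathbb C_1;\mathbb C_2\ [er:Q]$ |
| Seq2 | $[P]\ \mathbb C_1\ [ok:R]$ and $[R]\ \mathbb C_2\ [\epsilon:Q]$ | $[P]\ \mathbb C_1;\mathbb C_2\ [\epsilon:Q]$ |
| Choice | $[P]\ \mathbb C_i\ [\epsilon:Q]$ for some $i\in\{1,2\}$ | $[P]\ \mathbb C_1+\mathbb C_2\ [\epsilon:Q]$ |
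| Loop zero | | $[P]\ \mathbb C^\star\ [ok:P]$ |
| Loop non-zero | $[P]\ \mathbb C^\star;\mathbb C\ [\epsilon:Q]$ | $[P]\ \mathbb C^\star\ [\epsilon:Q]$ |
| Local | $[\psi]\ \mathbb C\ [\epsilon:\psi']$ and $x\notin\mathrm{fv}(\psi)$ | $[\psi]\ \mathtt{local}\ x\ \mathtt{in}\ \mathbb C\ [\epsilon:\exists x.\psi']$ |
| Cons | $P'\models P$, $[P']\ \mathbb C\ [\epsilon:Q']$ and $Q\models Q'$ | $[P]\ \mathbb C\ [\epsilon:Q]$ |
| Disj | $[P_i]\ \mathbb C\ [\epsilon:Q_i]$ for all $i\in I$ | $[\bigvee_{i\in I}P_i]\ \mathbb C\ [\epsilon:\bigvee_{i\in I}Q_i]$ |

**Heap rules.** Each of the following is an axiom, and each also requires $\psi$ to be canonical for its command.

| Rule | Side conditions | Conclusion |
|---|---|---|
| LoadPtr | $\psi=r\mapsto u*\psi'$ and $\psi\Vdash r\approx t$ | $[\psi]\ x:=[t]\ [ok:\exists x'.\,\psi\theta*x\approx u\theta]$ |
| StorePtr | $\psi=r\mapsto u*\psi'$ and $\psi\Vdash r\approx t$ | $[\psi]\ [t]:=t'\ [ok:t\mapsto t'*\psi']$ |
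| LoadEr | $\psi\Vdash b(t)\approx\mathtt{null}$ | $[\psi]\ x:=[t]\ [er:\psi]$ |
| StoreEr | $\psi\Vdash b(t)\approx\mathtt{null}$ | $[\psi]\ [t]:=t'\ [er:\psi]$ |
| FreeEr | $\psi\Vdash b(t)\not\approx t\lor b(t)\approx\mathtt{null}$ | $[\psi]\ \mathtt{free}(t)\ [er:\psi]$ |

*FreeArr 3, specialized to points-to atoms.* Suppose that $\psi=t_1\mapsto w_1*\dots*t_k\mapsto w_k*\psi'$ and

$$\psi\Vdash t_1\approx b(t)\approx t\ *\ e(t)\approx t_k+1\ *\mathop{\ast}_{i<k}\,(t_i+1\approx t_{i+1}*t_i<t_{i+1}).$$

Then

$$[\psi]\ \mathtt{free}(t)\ [ok:\exists y.\,(\overline{\mathsf{arr}}(t,y)*\psi')\tau].$$

Here $\tau$ replaces $b(r)$ by $t$ whenever $\psi\Vdash b(r)\approx b(t)$, and $e(r)$ by $y$ whenever $\psi\Vdash e(r)\approx e(t)$.

*Alloc 1.* Let $u_1,\dots,u_N$ list the terms of $\mathsf{termS}(\psi)$ without $b$ and $e$, with $\psi\Vdash\mathtt{null}\ R_1\ u_1\cdots R_N\ u_N$ and $R_i\in\{<,\approx\}$. For $0\le\alpha\le\beta\le N$, put

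$$\varphi=b(x)\approx x\ *\ e(x)\approx x+t\theta\ *\ u_\alpha\theta<x\le u_{\alpha+1}\theta\ *\ u_\beta\theta<x+t\theta\le u_{\beta+1}\theta .$$

Let $\mathsf{rep}$ replace $b(u_i\theta)$ and $e(u_i\theta)$ by $\mathtt{null}$ for $\alpha<i\le\beta$. Then

$$[\psi]\ x:=\mathtt{alloc}(t)\ [ok:\exists x'.\,\mathsf{rep}(\psi\theta*\mathsf{arr}(x,x+t\theta)*\varphi)].$$

*Alloc 5.* In addition, let $\overline{\mathsf{arr}}(t_i,t_i')$ for $1\le i\le m$ be all the $\overline{\mathsf{arr}}$-atoms of $\psi$, with $\psi\Vdash t_1<\dots<t_m$. For $1\le j\le k\le m$, obtain $\psi^-$ from $\psi$ by deleting those numbered $j,\dots,k$, and put

$$\gamma=t'_{j-1}\theta\le x\le t_j\theta\ *\ t'_k\theta\le x+t\theta\le t_{k+1}\theta .$$

Then

$$[\psi]\ x:=\mathtt{alloc}(t)\ [ok:\exists x'.\,\mathsf{rep}(\psi^-\theta*\mathsf{arr}(x,x+t\theta)*\gamma*\varphi)].$$

## 3 Diagrams

In this section and the next, states are exact and $X$ is a finite set of variables.

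**Definition 7 (Diagram).** The *diagram* of $\sigma=(s,h,B)$ over $X$ is the symbolic heap $\delta_X(\sigma)$ consisting of $\mathsf{emp}$ and the following atoms, with all numbers written as numerals:

- $x\approx s(x)$ for $x\in X$;
- $l\mapsto h(l)$ for $l\in\mathrm{dom}_+(h)$;
- $\overline{\mathsf{arr}}(l,l+1)$ for $l\in\mathrm{dom}_-(h)$;
- the *block atoms* $b(p)\approx p$ and $e(p)\approx q$ for $[p,q)\in B$.

Diagrams are finite formulas, so there are countably many of them.

**Lemma 1.** *We have $\sigma\models\delta_X(\sigma)$. If $\sigma\models R$ and $\mathrm{fv}(R)\subseteq X$, then $\delta_X(\sigma)\models R$.*

*Proof.* The first claim is immediate. For the second, let $(s_1,h_1,B_1)$ be an exact model of $\delta_X(\sigma)$. The atoms give $s_1=s$ on $X$, $h_1=h$ and $B\subseteq B_1$. By exactness, both $B$ and $B_1$ partition $\mathrm{dom}_+(h)$, so $B_1=B$. Thus the model differs from $\sigma$ only on variables that are not free in $R$. ∎

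The heap rules also ask about the block of the accessed address, so we record it. Let $\mathbb A$ be atomic with $\mathrm{fv}(\mathbb A)\subseteq X$. If $\mathbb A$ is $\mathtt{free}(t)$, $x:=[t]$ or $[t]:=t'$, and $t$ has value $a$ in $\sigma$, put

$$\delta_X(\sigma,\mathbb A)=\delta_X(\sigma)\ *\ b(t)\approx b_B(a)\ *\ e(t)\approx e_B(a).$$

Otherwise put $\delta_X(\sigma,\mathbb A)=\delta_X(\sigma)$. In both cases, this formula holds in $\sigma$ and entails $\delta_X(\sigma)$.

**Lemma 2.** *Let $\mathbb A$ be a heap command and $\psi=\delta_X(\sigma,\mathbb A)$. A condition $\psi\Vdash\pi$ on $\mathtt{null}$ and terms of $\mathsf{termS}(\psi)\cup\mathsf{termC}(\mathbb A)$ holds iff $\pi$ is true in $(s,B)$. In particular, $\psi$ is canonical for $\mathbb A$.*

*Proof.* Each of these terms is a sum of constants and of terms that $\psi$ equates with numerals. Hence it has the same value in all pairs satisfying the pure atoms of $\psi$, and $(s,B)$ is such a pair. For canonicity, sort the terms by value. ∎

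## 4 Soundness and Relative Completeness

Let $\vdash_0$ denote derivability by the rules listed in Section 2.4, where a heap rule for $\mathbb A$ may be used only with a precondition of the form $\delta_X(\sigma,\mathbb A)$. Every such derivation is an ISL derivation.

**Theorem 1 (Soundness of the subsystem).** *If $\vdash_0[P]\ \mathbb C\ [\epsilon:Q]$, then $\models[P]\ \mathbb C\ [\epsilon:Q]$.*

The proof is in Appendix A and is not needed for completeness. For completeness, we first turn executions into derivations.

**Lemma 3.** *If $\mathbb A$ is atomic, $\mathrm{fv}(\mathbb A)\subseteq X$ and $(\sigma,\sigma')\in[\![\mathbb A]\!]_\epsilon$, then*

$$\vdash_0[\delta_X(\sigma)]\ \mathbb A\ [\epsilon:\delta_X(\sigma')].$$

*Proof.* Put $\psi=\delta_X(\sigma,\mathbb A)$. It suffices to find an axiom $[\psi]\ \mathbb A\ [\epsilon:R]$ with $\sigma'\models R$. Indeed, every such axiom has $\mathrm{fv}(R)\subseteq X$, so Lemma 1 gives $\delta_X(\sigma')\models R$. Since $\psi\models\delta_X(\sigma)$, Cons then gives the claim.

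Write $\sigma=(s,h,B)$ and $\sigma'=(s',h',B')$, and let $a$ be the value of $t$ in $\sigma$. By Lemma 2, canonicity holds, and the other side conditions need only be checked in $\sigma$. Whenever $R$ binds $x'$, we take $s(x)$ as the witness. Then $z\theta$ has the old value $s(z)$ for each $z\in X$.

*Commands that do not access the heap.* Use Skip, Error, Assume, Assign or Havoc. The heap and blocks are unchanged, so $\sigma'\models R$ by Definition 4 and the choice of witness.

*Failing heap commands.* Use FreeEr, LoadEr or StoreEr. The side condition is the reason for the failure, and $\sigma'=\sigma\models\psi$.

*Successful load or store.* By exactness, $\psi$ contains $a\mapsto h(a)$. Apply LoadPtr or StorePtr to this atom. The postcondition records that $x$ now equals $h(a)$, or that the cell $a$ now holds $t'$. Its other atoms describe the rest of $\sigma$, so $\sigma'\models R$.

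*Successful deallocation.* Let $[a,c)$ be the freed block. Apply FreeArr 3 to the atoms for the cells $a,\dots,c-1$; its side condition is true in $\sigma$. Distinct blocks have distinct bases and distinct ends. Hence $\tau$ affects only the atoms containing $b(a)$, $b(t)$, $e(a)$ or $e(t)$. These become $t\approx a$ and $y\approx c$, which hold with the witness $c$ for $y$.

The other block atoms describe the blocks of $B'$, and the store is unchanged. The atom $\overline{\mathsf{arr}}(t,y)$ describes $h'$ on $[a,c)$, and the remaining spatial atoms describe $h'$ elsewhere. So $\sigma'\models R$.

*Allocation.* Let $J=[l,l+a)$ be the new block. Sort the $u_i$ by their values in $\sigma$. Let $\alpha$ count those with value below $l$, and $\beta$ those with value below $l+a$. Then $\varphi$ is true in $\sigma'$, and $\alpha<i\le\beta$ holds iff the value of $u_i$ lies in $J$.

In the postcondition, $b$ and $e$ are applied only to $x$ and to the bases of old blocks. The variable $x$ is no $u_i\theta$, and the old bases lie outside $J$. So $\mathsf{rep}$ changes nothing. The pure atoms of $\psi\theta$ remain true because $B\subseteq B'$. There are two cases for the heap.

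- Suppose $J$ contains no deallocated cell. Then $h'$ is the disjoint union of $h$ and an array on $J$. Thus $\sigma'$ satisfies the postcondition of Alloc 1.
- Otherwise, let $d_1<\dots<d_m$ be the deallocated cells, and let $d_j,\dots,d_k$ be those in the interval $J$. Then $\gamma$ states the true inequalities $d_{j-1}+1\le l\le d_j$ and $d_k+1\le l+a\le d_{k+1}$. The heap $h'$ is the disjoint union of an array on $J$ and of $h$ without $d_j,\dots,d_k$. Thus $\sigma'$ satisfies the postcondition of Alloc 5. ∎

**Proposition 1.** *If $\mathrm{fv}(\mathbb C)\subseteq X$ and $(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon$, then*

$$\vdash_0[\delta_X(\sigma)]\ \mathbb C\ [\epsilon:\delta_X(\sigma')].$$

*Proof.* We use induction on the size of $\mathbb C$, for all $X$, $\epsilon$, $\sigma$ and $\sigma'$. Lemma 3 covers atomic commands.

*Case $\mathbb C_1;\mathbb C_2$.* If the execution fails in $\mathbb C_1$, use the induction hypothesis and Seq1. Otherwise it passes through a state $\sigma''$. Apply the hypothesis to both parts, and use Seq2 with the middle assertion $\delta_X(\sigma'')$.

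*Case $\mathbb C_1+\mathbb C_2$.* Apply the hypothesis to the branch taken, and use Choice.

*Case $\mathbb C_1^\star$.* There is a chain $\sigma=\sigma_0,\dots,\sigma_n=\sigma'$ of executions of $\mathbb C_1$. Its last step has exit condition $\epsilon$ and the earlier steps have $ok$. If $n=0$, then $\epsilon=ok$. Loop zero gives $[\delta_X(\sigma_0)]\ \mathbb C_1^\star\ [ok:\delta_X(\sigma_0)]$. Extend this triple along the chain, using at each step the hypothesis for $\mathbb C_1$, then Seq2, then Loop non-zero.

*Case $\mathtt{local}\ x\ \mathtt{in}\ \mathbb C_1$.* Rename $x$ so that $x\notin X$. There are $v,v'$ with $(\sigma[x\mapsto v],\sigma'[x\mapsto v'])\in[\![\mathbb C_1]\!]_\epsilon$. The hypothesis for $X\cup\{x\}$ gives

$$\vdash_0[\delta_X(\sigma)*x\approx v]\ \mathbb C_1\ [\epsilon:\delta_X(\sigma')*x\approx v'].$$

Cons weakens the precondition to $\delta_X(\sigma)$, which does not mention $x$. Local then yields the postcondition $\exists x.\,\delta_X(\sigma')*x\approx v'$. Since $\delta_X(\sigma')$ entails it, Cons finishes the case. ∎

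**Theorem 2 (Relative Completeness).** *Read ISL with (C1)–(C3). For all $P$, $\mathbb C$, $\epsilon$ and $Q$, if $\models[P]\ \mathbb C\ [\epsilon:Q]$, then $\vdash_0[P]\ \mathbb C\ [\epsilon:Q]$, and hence $\vdash[P]\ \mathbb C\ [\epsilon:Q]$.*

*Proof.* Consider all pairs of formulas $(\delta_X(\sigma),\delta_X(\sigma'))$ such that

$$\mathrm{fv}(\mathbb C)\subseteq X,\qquad(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon,\qquad\delta_X(\sigma)\models P.$$

They form a countable set $\{(\delta_i,\delta_i')\mid i\in I\}$. Put $W=\bigvee_{i\in I}\delta_i'$. Proposition 1 and Disj give

$$\vdash_0[\textstyle\bigvee_{i\in I}\delta_i]\ \mathbb C\ [\epsilon:W],$$

and $\bigvee_{i\in I}\delta_i\models P$. By Cons, it remains to show $Q\models W$.

Let $\sigma'\models Q$. Validity provides $\sigma\models P$ with $(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon$. The state $\sigma$ satisfies some disjunct $R$ of $P$, and the set $X=\mathrm{fv}(R)\cup\mathrm{fv}(\mathbb C)$ is finite. By Lemma 1, $\delta_X(\sigma)\models R\models P$. So $\delta_X(\sigma')$ is a disjunct of $W$, and $\sigma'$ satisfies it. ∎

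The proof allows $P$ and $Q$ to have infinitely many free variables. It also yields the expressibility of weakest postconditions.

**Corollary 1.** *For all $P$, $\mathbb C$ and $\epsilon$, the exact models of $W$ are precisely the states reachable from $P$ by an $\epsilon$-execution of $\mathbb C$.*

*Proof.* The last paragraph of the preceding proof shows that every reachable state satisfies $W$. The converse follows from $\vdash_0[P]\ \mathbb C\ [\epsilon:W]$ and Theorem 1. ∎

## 5 Related Work

### 5.1 Separation Logic with array predicates

The assertions, semantics and rules used here are due to Lee and Nakazawa [10]. They take array predicates from [2,8] and memory blocks from [7]. Those works address entailment and bi-abduction, where arrays of unknown length must be handled symbolically. Our proof avoids this because each execution involves only finitely many cells, at known addresses.

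Describing a structure by its atomic facts is Robinson's method of diagrams from model theory. In separation logic, Demri, Lozes and Mansutti [5] use characteristic formulas of symbolic memory states to obtain complete axiomatizations of assertion languages.

### 5.2 Relative completeness of under-approximation logic

O'Hearn [12] proves completeness with arbitrary sets of states as assertions, so no question of expressibility arises. De Vries and Koutavas [4] use formulas, an infinitary disjunction rule and a weakest-postcondition calculus. Lee and Nakazawa carry that method to ISL [9] and then to arrays [10]. These two papers are the closest to ours. We keep the infinitary rule and dispense with the calculus.

Building a derivation from one execution is a known idea. Moine, Westrick and Tassarotti [11] prove that every incorrect execution has a derivation in their concurrent logic Mizzle, whose rules replay the execution. Ascari et al. [1] study completeness for a backward under-approximate separation logic, including a form that treats one state at a time. Our contribution is to carry out such a replay within the rules of [10] and to recover every valid triple from it.

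## 6 Conclusions and Future Work

Under (C1)–(C3), relative completeness of ISL with arrays and pointer arithmetic follows from two facts: executions are derivable between diagrams, and there are countably many diagrams. The frame rule, the existential rule and the rules that split arrays are not needed.

Our derivations may use an infinite disjunction even for a loop-free program, whereas the calculus of [10] introduces infinite disjunctions only for loops. The proof therefore gives no algorithm for symbolic execution. A natural next question is which sound array rules suffice for finite derivations of loop-free triples with finite assertions.

## Appendix A. Proof of Theorem 1

We check that each rule preserves validity. For Skip, Error, Assume, Seq1, Seq2, Choice, Loop zero, Cons and Disj, this is immediate from the definitions. For Loop non-zero, use $[\![\mathbb C^\star;\mathbb C]\!]_\epsilon\subseteq[\![\mathbb C^\star]\!]_\epsilon$. In the remaining cases, let $\rho=(s_1,h_1,B_1)$ be an exact model of the postcondition.

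*Local.* Some $\rho[x\mapsto v']$ satisfies $\psi'$, so it is reached by $\mathbb C$ from some $\rho_0\models\psi$. Since $x\notin\mathrm{fv}(\psi)$, the state $\rho_0[x\mapsto s_1(x)]$ satisfies $\psi$. The local command takes it to $\rho$.

*Assign, Havoc and LoadPtr.* If $w$ is the witness for $x'$, then $\rho[x\mapsto w]$ satisfies $\psi$, and the command takes it to $\rho$. The load succeeds because the cell $r$ holds a value and hence lies in a block.

*LoadEr, StoreEr and FreeEr.* We have $\rho\models\psi$, and the side condition makes $(\rho,\rho)$ an $er$-execution.

For the other rules we use the restriction $\psi=\delta_X(\sigma,\mathbb A)$. Write $\sigma=(s,h,B)$, and let $a$ be the value of $t$ in $\sigma$.

*StorePtr and FreeArr 3.* By Lemma 2, the side conditions say that the command succeeds from $\sigma$ and that the selected atoms describe exactly the affected cells. Let $(s,h',B')$ be its result.

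The postcondition forces $s_1=s$ on $X$, and for FreeArr 3 it forces $y=e_B(a)$. Its spatial atoms then give $h_1=h'$. Its block atoms give $B'\subseteq B_1$, so $B_1=B'$ by exactness. Thus $(s_1,h,B)$ satisfies $\psi$, and the command takes it to $\rho$.

*Alloc 1 and Alloc 5.* If $\mathsf{rep}$ changed anything, it would create an atom $\mathtt{null}\approx p$ with $p>0$, which $\rho$ could not satisfy. So it changes nothing. The postcondition forces $x'=s(x)$ and $s_1=s$ on $X\setminus\{x\}$. Hence $t\theta$ has value $a$.

Put $J=[s_1(x),s_1(x)+a)$. The spatial atoms make $J$ a nonempty interval of locations, disjoint from $\bigcup B$ and from the retained deallocated cells. In Alloc 5, $\gamma$ places the deleted cells inside $J$. So $h_1$ is $h$ with values written on $J$.

The block atoms and $\varphi$ give $B\cup\{J\}\subseteq B_1$, and exactness gives equality. Thus $(s_1[x\mapsto s(x)],h,B)$ satisfies $\psi$, and the command takes it to $\rho$. ∎

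## Appendix B. The Conventions and the Rule LoadArr

We show that each convention is needed when the other two are kept. In the full system of [10], the frame rule applies only to $ok$-triples. An $er$-triple is therefore concluded by a rule for the outermost construct of its command, by Cons, by Disj, or by Exist. The last rule infers $[\exists z.\psi]\ \mathbb C\ [\epsilon:\exists z.\psi']$ from $[\psi]\ \mathbb C\ [\epsilon:\psi']$ when $z$ is not free in $\mathbb C$.

The only $er$-axiom for $\mathtt{skip}$ has the postcondition $\mathsf{false}$. Induction on derivations therefore gives:

> (†) If $[P]\ \mathtt{skip}\ [er:Q]$ is derivable, then $Q$ has no model among the states over which Cons ranges.

**(C1).** Suppose that validity ranges over exact states but Cons ranges over all states. The formula $b(1)\approx1$ requires an empty heap and a nonempty block set, so it has models but no exact model. Hence $[\mathsf{false}]\ \mathtt{skip}\ [er:b(1)\approx1]$ is valid, and by (†) it is not derivable.

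Suppose instead that validity ranges over all final states. Every satisfiable assertion has an inexact model: add a block beyond the heap and beyond the values of all terms in a satisfied disjunct. Executions end in exact states, so only triples with unsatisfiable postconditions would be valid. The theorem would be vacuous.

**(C2).** Suppose Choice requires both premises. By (†) and the same induction, every derivable $er$-triple for $\mathtt{skip}+\mathtt{error}()$ has a postcondition without exact models. This excludes the valid triple

$$[\mathsf{emp}]\ \mathtt{skip}+\mathtt{error}()\ [er:\mathsf{emp}].$$

**(C3).** By induction, every derivable triple $[P]\ \mathtt{error}()\ [er:Q]$ has $Q\models P$. Without renaming, every derivable triple $[P]\ \mathtt{local}\ x\ \mathtt{in}\ \mathtt{error}()\ [er:Q]$ then has the following property: if $\sigma$ is an exact model of $Q$, then $\sigma[x\mapsto v]\models P$ for all $v$. Local establishes this property through its side condition, and Cons, Disj and Exist preserve it. This excludes the valid triple

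$$[x\approx0]\ \mathtt{local}\ x\ \mathtt{in}\ \mathtt{error}()\ [er:x\approx0].$$

**The rule LoadArr.** For a load from inside an $\mathsf{arr}$-atom of a canonical $\psi$, this rule of [10] gives the postcondition $\exists x'.\psi\theta$. One instance is

$$[\mathsf{arr}(1,2)*x\approx0*b(1)\approx1]\ \ x:=[1]\ \ [ok:\exists x'.\,\mathsf{arr}(1,2)*x'\approx0*b(1)\approx1].$$

An exact state with $s(x)=1$, $h=\{1\mapsto0\}$ and $B=\{[1,2)\}$ satisfies the postcondition. It is unreachable, since $s(x)=h(1)$ after the load. The weakest-postcondition calculus of [10] has the same clause, so the soundness and expressiveness statements there need correction. Our proofs use neither statement, and they do not use LoadArr.
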